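# ON THE OPTIMAL RADIUS OF CONVERGENCE FOR OPERATORS SATISFYING $F'=Q(F)$ IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $F(x)=0$ in real Hilbert spaces, where $F'(x)=Q(F(x))$, the map $Q$ is $\ell$-Lipschitz and $Q(0)$ is invertible. We find the supremum of the radii on which an iterative method can converge at a speed that depends on the condition number of $Q(0)$ but not on the dimension. For methods that evaluate $F$ and any of its derivatives, it is $2.8329\ldots/\ell$. For methods that are also given the operator $Q(0)$, it is $\pi/\ell$. A safeguarded Newton iteration attains every smaller radius in each case and converges quadratically.

2020 *Mathematics Subject Classification*: 65J15, 47J25, 65Y20.

*Key words and phrases*: Newton's method, Hilbert space, radius of convergence, autonomous differential equation, lower bound.

**1. Introduction.** Let $E_1,E_2$ be real Hilbert spaces, let $D\subseteq E_1$ be open and convex, and let $F:D\to E_2$ be continuously Fréchet-differentiable. A zero $x^*$ of $F$ is commonly computed by iterating the Newton operator

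$$G(x)=x-F'(x)^{-1}F(x).\tag{1}$$

Ypma [15] obtained an affine invariant radius of convergence from a Lipschitz constant of $F'$. Argyros [1] used instead bounds $\alpha_i$ on $F'(x^*)^{-1}F^{(i)}(x^*)$, $2\le i\le m$, and a center-Lipschitz constant $\alpha_{m+1}$ of $F'(x^*)^{-1}F^{(m)}$. His radius $\delta_0$ is at most $2/(3\alpha_2)$. Since these constants refer to the unknown solution, he applied his theorem [1, Section 3] to operators satisfying

$$F'(x)=Q(F(x))\qquad(x\in D).\tag{2}$$

Then $F'(x^*)=Q(0)$, and the higher derivatives at $x^*$ can also be read off from $Q$. For $F(x)=e^x-1$ and $Q(y)=1+y$ he found the radii $.411$ and $.480$. The majorant theorems of Wang [13] and Ferreira [5], which are optimal under their own hypotheses, give $1/2$ for this function.

In this approach (2) serves only to compute constants. We ask how large a radius (2) itself permits, when the method too may be changed.

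Let $A(\ell)$ be the class of operators $F$ that have a zero and satisfy (2) for some $Q:E_2\to L(E_1,E_2)$ such that $Q(0)$ is invertible and

$$\|Q(y)-Q(z)\|\le\ell\|y-z\|\qquad(y,z\in E_2).\tag{3}$$

Put $\chi=\|Q(0)\|\,\|Q(0)^{-1}\|$, and write $\overline U(x,\rho)$ for a closed ball.

A method *of the first kind* chooses $x_{n+1}$ as an arbitrary function of $x_0,\dots,x_n$ and of the values there of $F$ and all its existing derivatives. It may use $\ell$, $\chi$, a bound $\rho$ on the initial error, and the constants $\alpha_i$ of [1]. A method *of the second kind* is also given the operator $Q(0)$.

We call $\rho$ *attainable* if there are numbers $\varepsilon_n\to0$, depending only on $\ell,\rho,\chi$, with the following property. For each pair of spaces, some method gives $\|x_n-x^*\|\le\varepsilon_n$ whenever $F\in A(\ell)$, $F(x^*)=0$ and $x_0\in\overline U(x^*,\rho)\subseteq D$.

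The function $\cos t+t\sin t$ decreases on $[3\pi/4,\pi]$. Define $\tau$ in this interval, and $\sigma$, by

$$\cos\tau+\tau\sin\tau=e^{-1},\qquad \sigma=\sqrt{1+\tau^2}.\tag{4}$$

Thus $\tau=2.6506\ldots$ and $\sigma=2.8329\ldots$. We prove that **the supremum of the attainable radii is $\sigma/\ell$ for methods of the first kind and $\pi/\ell$ for methods of the second kind**. So the norms $\alpha_i$ never lead beyond $\sigma/\ell$, however large $m$ is, while the single operator $F'(x^*)$ does. The numbers $\sigma$ and $\pi$ are the classical radii of starlikeness and of univalence of $e^z-1$.

Optimal radii for interpolatory iterations were studied by Traub and Woźniakowski [12]. We know of no earlier determination of the optimal radius under (2). The closest result is Yorke's lower bound $2\pi/\ell$ for the periods of an $\ell$-Lipschitz vector field [14]. Our Lemma 2 adapts its proof by Wirtinger's inequality in [4].

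Several other ideas are borrowed. Estimates like Lemma 1 occur for generalized self-concordant functions [2]. Inequalities like (18) below are known as tangential cone conditions [6], [7], where they are taken as hypotheses. The mean of $F'(x)$ and $F'(x^*)$ was used by Malis [9], and our step length is of Polyak's type [11]. The device of hiding a direction from a method comes from [10].

**2. Convergence analysis.** Throughout this section $F\in A(\ell)$ and $F(x^*)=0$. We first show that $F'$ is never singular.

LEMMA 1. *Let $x\in D$, $r=\ell\|x-x^*\|$, $x_t=x^*+t(x-x^*)$ and $h\in E_1$. Then $u(t)=F'(x_t)h$ is Lipschitz on $[0,1]$, and $\|u'\|\le r\|u\|$ wherever $u'$ exists. Moreover, $F'(x)$ is invertible and*

$$\|F'(x)\|\le e^r\|Q(0)\|,\qquad\|F'(x)^{-1}\|\le e^r\|Q(0)^{-1}\|.\tag{5}$$

*Proof.* For small $\varepsilon>0$ put $u_\varepsilon(t)=[F(x_t+\varepsilon h)-F(x_t)]/\varepsilon$. By (2) and (3), $\|u_\varepsilon'\|\le r\|u_\varepsilon\|$. Gronwall's inequality gives

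$$\|u_\varepsilon(t)-u_\varepsilon(s)\|\le(e^{r|t-s|}-1)\|u_\varepsilon(s)\|.$$

Letting $\varepsilon\to0$ we get the same estimate for $u$. This proves the first assertion and shows that

$$e^{-r}\|Q(0)h\|\le\|F'(x_t)h\|\le e^r\|Q(0)h\|.$$

The operators $F'(x_t)$ are thus uniformly bounded below, and they depend continuously on $t$. Hence the set of $t$ for which they are invertible is open and closed. It contains $0$, and (5) follows. ■

Let $\gamma$ map $[0,1]$ into a Hilbert space, with $\gamma(0)=0$ and with Lipschitz derivative $p=\gamma'$. We call $\gamma$ an *$r$-curve* if

$$\|p'(t)\|\le r\|p(t)\|\ \text{ a.e.},\qquad\|p(t)-p(0)\|\le r\|\gamma(t)\|\ \text{ for all }t.\tag{6}$$

For $x\in D$ and $w=x-x^*$, consider $\gamma(t)=F(x)-F(x-tw)$. By (2) and (3), $\|p(t)-p(s)\|\le\ell\|w\|\,\|\gamma(t)-\gamma(s)\|$. So $\gamma$ is an $r$-curve for every $r\ge\ell\|w\|$, and

$$\gamma(1)=F(x),\qquad p(0)=F'(x)w,\qquad p(1)=Q(0)w.\tag{7}$$

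LEMMA 2. *Every $r$-curve with $r\le\pi$ satisfies*

$$\big\|\gamma(1)-\tfrac12(p(0)+p(1))\big\|\le\frac r\pi\|\gamma(1)\|,\tag{8}$$

$$t\|p(0)\|\le4\|\gamma(t)\|\qquad(0\le t\le1),\tag{9}$$

$$\|\gamma(1)-p(0)\|\le8r\|\gamma(1)\|.\tag{10}$$

*Proof.* Put $y=\gamma(1)=\int_0^1p$, $c=\frac12(p(0)+p(1))$ and $q=p-c$. Since $q(1)=-q(0)$, the rule $q(t+1)=-q(t)$ extends $q$ to a Lipschitz function of period $2$ and mean zero. By Wirtinger's inequality and (6),

$$\pi^2\int_0^1\|p-c\|^2\le\int_0^1\|p'\|^2\le r^2\int_0^1\|p\|^2 .$$

With $V=\int_0^1\|p-y\|^2$, this reads $\pi^2(V+\|y-c\|^2)\le r^2(V+\|y\|^2)$. As $r\le\pi$, we get (8).

It follows that

$$\|p(0)\|\le\|c\|+\tfrac12\|p(1)-p(0)\|\le(2+\pi/2)\|y\|\le4\|y\|.$$

Applying this to the $rt$-curve $s\mapsto\gamma(st)/t$ gives (9). Finally, by Gronwall's inequality,

$$\|y-p(0)\|\le\frac{e^r-1-r}{r}\|p(0)\|\le2r\|p(0)\|,$$

because $e^\pi-1-\pi<2\pi^2$. This proves (10). ■

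For methods of the first kind we need an estimate that does not involve $p(1)$. We shall obtain it by integrating the squares of the two inequalities (6) against suitable weights. Set

$$a=\frac{1+i\tau}{\sigma}=\kappa+i\omega=e^{i\varphi},\qquad P(t)=e^{at},\qquad\Gamma(t)=\frac{e^{at}-1}{a},$$

where $\pi/4<\varphi<\pi/2$. Then $\kappa\sigma=1$ and $\omega\sigma=\tau<\pi$. By (4),

$$\operatorname{Re}\Gamma(\sigma)=\sigma^{-1}(e\cos\tau+e\tau\sin\tau-1)=0.\tag{11}$$

LEMMA 3. *There are nonnegative functions $\mu\in C^1[0,\sigma]$ and $\lambda\in C(0,\sigma]$ such that $\mu(\sigma)=0$, $t\lambda(t)$ is bounded, and*

$$-(\mu P)'+\lambda\Gamma=g,\qquad\text{where}\quad a\,g(t)=-e^{-1}e^{\bar a(\sigma-t)}.\tag{12}$$

*Proof.* Let $\beta=\varphi+\tau-\pi$. Then $0<\beta<\varphi$ and $g(t)=e^{-i\beta-\bar at}$. Define

$$J(t)=\int_0^te^{-as}\,ds=\frac{\Gamma(t)}{P(t)},\qquad S=-\operatorname{Im}J,\qquad K(t)=\operatorname{Im}\Big(e^{i\beta}\int_0^tJ(s)\,ds\Big).$$

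We have $S'=\operatorname{Im}(aJ)=e^{-\kappa t}\sin\omega t$. So $S>0$ on $(0,\sigma]$, and $S$ has a zero of order exactly two at $0$.

Since $e^{i\beta}=-ae^{i\tau}$ and $\int_0^\sigma J=(i\tau+e^{-1-i\tau})/a^2$, we find

$$K(\sigma)=-\frac\tau\sigma(\cos\tau+\tau\sin\tau-e^{-1})=0.$$

Also $K(0)=K'(0)=0$, and $K''=e^{-\kappa t}\sin(\beta-\omega t)$ changes sign once on $[0,\sigma]$, from positive to negative. Thus $K$ is first convex and then concave, and $K\ge0$.

Put $u=K/S$ and $v=(\sin\beta-\omega u)/S$. The function $u$ is smooth and nonnegative on $[0,\sigma]$, and $u(\sigma)=0$. The function $H=S^2v=S\sin\beta-\omega K$ satisfies

$$H(0)=H'(0)=0,\qquad H''=\sin(\varphi-\beta)\,e^{-\kappa t}\sin\omega t\ge0.$$

Hence $v\ge0$. Since $H=O(t^3)$, the function $tv(t)$ is bounded.

Now let $R=-u'+\bar au+vJ-e^{-i\beta}$. Then

$$\operatorname{Im}R=-\omega u-vS+\sin\beta=0,\qquad\operatorname{Im}(\overline RJ)=u'S+uS'-K'=0.$$

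Since $\operatorname{Im}J\ne0$ on $(0,\sigma]$, we get $R=0$. Multiplying by $e^{-\bar at}$ gives (12) with $\mu=e^{-2\kappa t}u$ and $\lambda=e^{-2\kappa t}v$. ■

LEMMA 4. *Every $r$-curve with $0<r\le\sigma$ satisfies*

$$\langle p(0),\gamma(1)\rangle\ge\frac{1-r/\sigma}{28}\,\|\gamma(1)\|^2.\tag{13}$$

*Proof.* For scalar Lipschitz functions $f,q$ on $[0,\sigma]$, write $\hat f(t)=\int_0^tf$ and define the symmetric bilinear form

$$\begin{aligned}B(f,q)={}&\int_0^\sigma\mu\,(f'q'-fq)\,dt+\int_0^\sigma\lambda\big[(f-f(0))(q-q(0))-\hat f\hat q\big]\,dt\\&+e^{-1}\big[f(0)\hat q(\sigma)+q(0)\hat f(\sigma)\big].\end{aligned}\tag{14}$$

We claim that $B(f,f)\ge0$ for all real $f$.

First take $f=P$, so that $f'=aP$, $f-f(0)=a\Gamma$ and $\hat f=\Gamma$. Integrate by parts, using $\mu(\sigma)=0$, (12) and $(ag)'=-g$. The two integrals in (14) add up to

$$\int_0^\sigma\big[ag\,(q-q(0))-g\hat q\big]\,dt=ag(\sigma)\hat q(\sigma)-q(0)\int_0^\sigma ag\,dt.$$

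Here $ag(\sigma)=-e^{-1}$, and $\int_0^\sigma ag=-e^{-1}\overline{\Gamma(\sigma)}=e^{-1}\Gamma(\sigma)$ by (11). Therefore

$$B(\operatorname{Re}P,q)=B(\operatorname{Im}P,q)=0\qquad\text{for all real }q.\tag{15}$$

By (15) we may subtract $f(0)\operatorname{Re}P$ from a real $f$, and so assume $f(0)=0$. The function $\psi=\operatorname{Im}P$ is positive on $(0,\sigma]$ and has a simple zero at $0$. Hence $\xi=f/\psi$ is bounded. The function $q=f^2/\psi$ is then Lipschitz, with $q(0)=0$ and $q'=2\xi f'-\xi^2\psi'$. Using (15) again,

$$B(f,f)=B(f,f)-B(\psi,q)=\int_0^\sigma\big[\mu\,(f'-\xi\psi')^2+\lambda\,(\hat\psi\hat q-\hat f^{\,2})\big]\,dt.$$

By the Cauchy–Schwarz inequality $\hat f^{\,2}\le\hat\psi\hat q$. This proves the claim.

Let $\gamma$ be a $\sigma$-curve and put $f(t)=p(t/\sigma)$. By (6), $\|f'\|\le\|f\|$ and $\|f-f(0)\|\le\|\hat f\|$. Apply the claim to the coordinates of $f$ in an orthonormal basis and sum. Both summed integrals are nonpositive, so $\langle f(0),\hat f(\sigma)\rangle\ge0$. Thus

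$$\langle p(0),\gamma(1)\rangle\ge0\qquad\text{for every }\sigma\text{-curve}.\tag{16}$$

Finally, let $\gamma$ be an $r$-curve, and put $y=\gamma(1)$, $\theta=r/\sigma$ and $\nu=(1-\theta)/28$. Since $r<3$, Gronwall's inequality gives

$$\|y\|\le\frac{e^r-1}{r}\|p(t)\|\le7\|p(t)\|\qquad(0\le t\le1).$$

With (9) this yields $t\|y\|\le28\|\gamma(t)\|$. So the curve $\gamma_1(t)=\gamma(t)-\nu ty$ satisfies $\|\gamma_1\|\ge\theta\|\gamma\|$ and $\|\gamma_1'\|\ge\theta\|p\|$. The left sides in (6) are the same for $\gamma_1$ as for $\gamma$, so $\gamma_1$ is a $\sigma$-curve. By (16), $(1-\nu)\langle p(0)-\nu y,y\rangle\ge0$, which is (13). ■

We can now define the iteration. Choose one of the following two sets of data:

- (I) $0<\rho<\sigma/\ell$, $\quad M(x)=F'(x)$, $\quad\nu=(1-\ell\rho/\sigma)/28$;
- (II) $0<\rho<\pi/\ell$, $\quad M(x)=\frac12(F'(x)+Q(0))$, $\quad\nu=1-\ell\rho/\pi$.

With $M^{\mathsf T}$ denoting the adjoint, let

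$$x_{n+1}=\begin{cases}G(x_n)&\text{if }16\ell\,\|F'(x_n)^{-1}\|\,\|F(x_n)\|\le1,\\[6pt]x_n-\dfrac{\nu\|F(x_n)\|^2}{\|M(x_n)^{\mathsf T}F(x_n)\|^2}\,M(x_n)^{\mathsf T}F(x_n)&\text{otherwise.}\end{cases}\tag{17}$$

This method is of the first kind in case (I) and of the second kind in case (II).

THEOREM 1. *Let $F\in A(\ell)$, $F(x^*)=0$ and $x_0\in\overline U(x^*,\rho)\subseteq D$, with data* (I) *or* (II). *Then* (17) *is well defined, the errors $\|x_n-x^*\|$ do not increase, and $x_n$ converges quadratically to $x^*$. At most $N_0=(16\pi e^{2\pi}\chi/\nu)^2$ steps use the second line of* (17), *and*

$$\|x_n-x^*\|\le2^{N_0-n}\rho\qquad(n\ge0).$$

*Proof.* Suppose $x_n\in\overline U(x^*,\rho)$, and put $w_n=x_n-x^*$, $y=F(x_n)$ and $M=M(x_n)$. Apply (13) in case (I), or (8) in case (II), to the curve in (7) with $r=\ell\rho$. We get

$$\langle M^{\mathsf T}y,w_n\rangle=\langle y,Mw_n\rangle\ge\nu\|y\|^2.\tag{18}$$

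Suppose the second line of (17) applies. Then $y\ne0$, so $M^{\mathsf T}y\ne0$ by (18). Expanding the square and using (18),

$$\|w_{n+1}\|^2\le\|w_n\|^2-\frac{\nu^2\|y\|^4}{\|M^{\mathsf T}y\|^2}\le\|w_n\|^2-\frac{\nu^2\|y\|^2}{\|M\|^2}.$$

By (5), $\|M\|\le e^\pi\|Q(0)\|$ and $\|y\|>(16\ell e^\pi\|Q(0)^{-1}\|)^{-1}$. So the squared error drops by at least $(\nu/(16\ell e^{2\pi}\chi))^2$.

Suppose the first line applies. Then $w_{n+1}=F'(x_n)^{-1}(F'(x_n)w_n-y)$, and (10) with $r=\ell\|w_n\|$ gives

$$\|w_{n+1}\|\le8\ell\,\|F'(x_n)^{-1}\|\,\|y\|\,\|w_n\|\le\tfrac12\|w_n\|.\tag{19}$$

In both cases $x_{n+1}$ stays in the ball. Since $\|w_0\|<\pi/\ell$, the second line is used at most $N_0$ times, and the error bound follows. Finally, $\|y\|\le e^\pi\|Q(0)\|\,\|w_n\|$, so (19) gives $\|w_{n+1}\|\le8e^{2\pi}\chi\ell\|w_n\|^2$ at every Newton step. ■

**3. Lower bounds.** The limit in case (II) comes from a second zero.

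THEOREM 2. *In every Hilbert space of dimension at least two there is an everywhere defined $F\in A(\ell)$, with $Q$ affine and $Q(0)=I$, that has two zeros at distance $2\pi/\ell$. Hence no $\rho\ge\pi/\ell$ is attainable, even with complete knowledge of $F$ and $Q$.*

*Proof.* Write the space as $\mathbb C\oplus Z$ and put

$$F(\zeta,z)=\big((e^{\ell\zeta}-1)/\ell,\ z\big),\qquad Q(\eta,y)(h,k)=\big((1+\ell\eta)h,\ k\big).$$

The zeros $(0,0)$ and $(2\pi i/\ell,0)$ are both at distance $\pi/\ell$ from $x_0=(\pi i/\ell,0)$. A sequence starting at $x_0$ cannot converge to both. ■

The limit in case (I) holds even for operators with only one zero. We first construct a map of the plane, whose values we write as complex numbers. We use Kirszbraun's theorem [8]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

LEMMA 5. *Let $\rho>\sigma/\ell$. There are numbers $0<\delta\le1/\ell$ and $2/\ell<\rho_1<\rho$, a real function $f$, and an injective $C^\infty$ map $\Phi:\mathbb R^2\to\mathbb C$ in $A(\ell)$, with bounded derivatives of every positive order, such that*

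$$\Phi(\rho_1,0)=0,\qquad\Phi(t,s)=t+if(s)\quad\text{for }t\le\delta.\tag{20}$$

*Proof.* Fix $0<\varepsilon<1/2$ with $(1+3\varepsilon)(\sigma+\varepsilon)<\ell\rho$.

*Step 1: a curve.* Let $c_0:\mathbb R\to\mathbb C$ be the $C^1$ curve that equals $\Gamma$ on $[0,\sigma]$ and has constant velocity on each of the two remaining half-lines. We claim that

$$|c_0'(t)-c_0'(s)|\le|c_0(t)-c_0(s)|\qquad(s<t).\tag{21}$$

The left side equals $|\Gamma(\tilde t)-\Gamma(\tilde s)|$, where the tilde denotes the nearest point of $[0,\sigma]$. So only three cases need checking.

- If $s<0\le t\le\sigma$, then $c_0(t)-c_0(s)=\Gamma(t)+|s|$. The function $\operatorname{Re}\Gamma$ vanishes at $0$ and $\sigma$, and it first increases and then decreases. Hence it is positive on $(0,\sigma)$, and (21) follows.
- If $0\le s\le\sigma<t$, then $c_0(t)-c_0(s)=P(\sigma)[J(\sigma-s)+t-\sigma]$, with $J$ as in Lemma 3. Now (21) follows from $\omega\operatorname{Re}J=S'+\kappa S\ge0$.
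- If $s<0$ and $t>\sigma$, then $\operatorname{Im}(c_0(t)-c_0(s))\ge\operatorname{Im}\Gamma(\sigma)=|\Gamma(\sigma)|$ by (11).

Every value of $c_0'$ has modulus at least $1$ and argument in $[0,\tau]$. Therefore

$$\operatorname{Re}(e^{-i\tau/2}c_0')\ge\theta_0:=\cos(\tau/2)>0.\tag{22}$$

*Step 2: smoothing.* Let $c_\eta$ be the convolution of $c_0$ with an even smooth probability density supported in $[-\eta,\eta]$. It inherits (22), so $|c_\eta(t)-c_\eta(s)|\ge\theta_0|t-s|$. Since $c_0'$ is $3$-Lipschitz, $|c_0'(t+h)-c_\eta'(t)|\le6\eta$ for $|h|\le\eta$. Thus (21) gives

$$|c_\eta'(t)-c_\eta'(s)|\le\sup_{|h|\le\eta}|c_0(t+h)-c_0(s+h)|\le(1+6\eta/\theta_0)\,|c_\eta(t)-c_\eta(s)|.$$

Put $c(t)=c_\eta(t-2\eta)+2\eta$. Then $c(t)=t$ for $t\le\eta$, and $c''$ has compact support. For small $\eta<1/3$,

$$|c'(t)-c'(s)|\le(1+\varepsilon)|c(t)-c(s)|,\qquad|c(t)-c(s)|\ge\theta_0|t-s|.\tag{23}$$

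The function $\operatorname{Re}c_0$ changes sign at $\sigma$, and $c\to c_0$ as $\eta\to0$. So we can fix $\eta$ such that, in addition, $\operatorname{Re}c(t_*)=0$ for some $t_*$ with $|t_*-\sigma|<\varepsilon$.

*Step 3: a thin tube.* For $|u|<u_0<1$ put $\Psi(t,u)=c(t)+iuc'(t)$. Let $\Delta$ denote the difference between values at $(t,u)$ and $(t_1,u_1)$, and let $\zeta=\Delta t+i\Delta u$. The implied constants below depend only on $c$.

If $|\Delta t|\le\sqrt{u_0}$, Taylor's formula gives

$$\Delta\Psi=c'(t)\zeta+O(\sqrt{u_0}\,|\zeta|),\qquad\Delta(\partial_t\Psi)=c''(t)\zeta+O(\sqrt{u_0}\,|\zeta|).$$

Here $|c'|\ge\theta_0$ and $|c''|\le(1+\varepsilon)|c'|$ by (23). If $|\Delta t|>\sqrt{u_0}$, then

$$\Delta\Psi=\Delta c+O(\sqrt{u_0}\,|\Delta t|),\qquad\Delta(\partial_t\Psi)=\Delta c'+O(\sqrt{u_0}\,|\Delta t|),$$

and $|\zeta|\le(1+2\sqrt{u_0})|\Delta t|$. In view of (23) we can fix $u_0$ so small that, in both cases,

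$$|\Delta\Psi|\ge\tfrac12\theta_0|\zeta|,\qquad|\Delta(\partial_t\Psi)|\le(1+2\varepsilon)|\Delta\Psi|.\tag{24}$$

*Step 4: the map.* For $k>0$ put $u=u_0\tanh ks$ and $\Phi_0(t,s)=\Psi(t,u)-c(t_*)$. By (24), $\Phi_0$ is injective. Its derivatives of every positive order are bounded. The derivative

$$\partial_s\Phi_0=ik\,(u_0-u^2/u_0)\,c'(t)$$

is a Lipschitz function of $(t,u)$ whose constant tends to zero with $k$. By (24) we can fix $k$ so that $|\Delta(\partial_s\Phi_0)|\le\varepsilon|\Delta\Phi_0|$.

The Jacobian matrix $\Phi_0'$, with the Frobenius norm, is now a $(1+3\varepsilon)$-Lipschitz function of the value of $\Phi_0$. Kirszbraun's theorem extends this function to the whole plane, and the same constant serves for the operator norm. At the zero $(t_*,0)$ the Jacobian has the independent columns $c'(t_*)$ and $iku_0c'(t_*)$. Hence $\Phi_0\in A(1+3\varepsilon)$. For $t\le\eta$,

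$$\Phi_0(t,s)=t+i\,(u_0\tanh ks-\operatorname{Im}c(t_*)).$$

It remains to put $\theta=\ell/(1+3\varepsilon)$, $\Phi(t,s)=\theta^{-1}\Phi_0(\theta t,\theta s)$, $\rho_1=t_*/\theta$ and $\delta=\eta/\theta$. ■

Let $Z$ be a real Hilbert space of dimension at least two, and let $D=E_1=E_2=Z\oplus\mathbb R$. For a unit vector $b\in Z$ define

$$F_b(z,s)=\big(z-tb+\operatorname{Re}\Phi(t,s)\,b,\ \operatorname{Im}\Phi(t,s)\big),\qquad t=\langle z,b\rangle.\tag{25}$$

This is the orthogonal sum of $\Phi$ and an identity map. So $F_b\in A(\ell)$, and its only zero $x_b^*=(\rho_1b,0)$ lies at distance $\rho_1<\rho$ from the origin. Its condition number $\chi$ depends neither on $b$ nor on $Z$.

Each $F_b$ satisfies the smoothness and uniqueness hypotheses of [1] for every $m$. The operators $F_b$ are conjugate to one another by linear isometries, so the constants $\alpha_i$ do not depend on $b$.

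THEOREM 3. *Let $\rho>\sigma/\ell$, and let a method of the first kind start at $x_0=0$.*

(a) *If $\dim Z>N$, there is $b$ such that the iterates for $F_b$ satisfy*

$$\|x_n-x_b^*\|\ge\|x_0-x_b^*\|\qquad(n\le N).$$

*If $Z$ is not separable, one $b$ serves for all $n$.*

(b) *Let $\dim Z=d<\infty$, and let $b$ be uniformly distributed on the unit sphere. Suppose that the method, which may now be randomized, keeps its iterates in $\overline U(0,R)$. Then the probability that $\|x_n-x_b^*\|\le1/\ell$ for some $n\le N$ is at most*

$$N\exp\big(-d\delta^2/(2R^2)\big).$$

*Proof.* By (20), $F_b$ coincides with $F_0(z,s)=(z,f(s))$ on the open half-space $\langle z,b\rangle<\delta$. Run the method with the constants common to all $F_b$, but answer its evaluations using $F_0$. This produces points $x_n=(z_n,s_n)$ that do not depend on $b$. Suppose that

$$\langle z_n,b\rangle<\delta\qquad(1\le n\le N).\tag{26}$$

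By induction on $n$, the method then produces the same $x_0,\dots,x_N$ for $F_b$.

For (a), take $b$ orthogonal to $z_1,\dots,z_N$, or to all $z_n$ if $Z$ is not separable. Then $\|x_n-x_b^*\|^2=\|x_n\|^2+\rho_1^2$.

For (b), note that (26) implies $\|x_n-x_b^*\|>\rho_1-\delta>1/\ell$. For a fixed unit vector $z$ and $h>0$, the cap $\{b:\langle z,b\rangle\ge h\}$ has probability at most $e^{-dh^2/2}$ [3, Lemma 2.2]. So (26) fails with probability at most $N\exp(-d\delta^2/(2R^2))$. For a randomized method, condition on its random choices. ■

Theorems 1–3 together give the result announced in the introduction.

COROLLARY. *For methods of the first kind, every $\rho<\sigma/\ell$ is attainable and no $\rho>\sigma/\ell$ is. For methods of the second kind, $\rho$ is attainable if and only if $\rho<\pi/\ell$.*

REMARK 1. Take $\sigma/\ell<\rho<\pi/\ell$ in (25). Given $F_b'(x_b^*)$, iteration (17) reaches any prescribed accuracy in a number of steps bounded independently of $d$. Without this operator, a method confined to a fixed ball needs exponentially many steps in $d$, even if it evaluates derivatives of all orders.

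REMARK 2. We do not decide whether the endpoint $\sigma/\ell$ is attainable by methods of the first kind. The number $\chi$ in (25) is fixed once $\ell$ and $\rho$ are, but it is large. We do not claim that $\sigma/\ell$ remains optimal on the subclass where $\chi=1$.

**4. Applications.** Equation (2) also gives a radius for the unmodified Newton method. We assume that $Q(0)$ is an isometry. This is the affine invariant normalization: it is obtained by replacing $F$ with $Q(0)^{-1}F$ and computing $\ell$ afterwards.

THEOREM 4. *Let $F\in A(\ell)$, $F(x^*)=0$, and let $Q(0)$ be an isometry. Then*

$$\|G(x)-x^*\|\le\frac{(e^{\ell\|x-x^*\|}-1)^2}{2\ell}\qquad(x\in D).\tag{27}$$

*In particular, Newton's method converges to $x^*$ if $x_0\in\overline U(x^*,.82/\ell)\subseteq D$.*

*Proof.* Put $w=x-x^*$, $w_1=G(x)-x^*$, $r=\ell\|w\|$ and $x_t=x^*+tw$. The function

$$q(t)=F'(x_t)(w_1-tw)+F(x_t)$$

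satisfies $q(1)=0$ and $\|q(0)\|=\|w_1\|$. For almost every $t$, $q'(t)$ is the derivative of $s\mapsto F'(x_s)(w_1-tw)$ at $s=t$. By Lemma 1,

$$\|q'(t)\|\le r\|q(t)-F(x_t)\|\le r\|q(t)\|+(e^{rt}-1)\|w\|.$$

Integrating the resulting inequality for $e^{rt}\|q(t)\|$, we obtain

$$\|w_1\|\le\|w\|\int_0^1e^{rt}(e^{rt}-1)\,dt=\frac{(e^r-1)^2}{2r}\|w\|.$$

This is (27). The last fraction increases with $r$ and is less than $1$ at $r=.82$. ■

EXAMPLE 1. On $\mathbb R$ let

$$F(x)=\operatorname{sign}(x)\,(1-e^{-\ell|x|})/\ell,\qquad Q(y)=1-\ell|y|.$$

Then $G(x)=-x$ when $\ell|x|=1.2564\ldots$, the positive root of $e^r=1+2r$. So the optimal radius of Newton's method on the normalized class lies between $.82/\ell$ and $1.26/\ell$. We have not determined it exactly, but the radii of Theorem 1 cannot be reached without changing the method.

EXAMPLE 2. Consider the function of [1, Example 1] on the complex plane: $F(z)=e^z-1$, with $Q(y)=1+y$, $\ell=1$ and $x^*=0$. The guaranteed radii are as follows.

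| Result | Method | Radius |
|---|---|---|
| [15], as evaluated in [1] | Newton | $.245$ |
| [1], $m=2$ and $m=3$ | Newton | $.411$ and $.480$ |
| [13], [5] | Newton | $.5$ |
| Theorem 4 | Newton | $.82$ |
| Theorem 1, case (I) | (17) | any $\rho<2.8329\ldots$ |
| Theorem 1, case (II) | (17) | any $\rho<\pi$ |

Newton's method does fail inside the last two balls. If $y=1.1655\ldots$ solves $\tan y=2y$ and $z=\log\cos y+iy$, then $G$ interchanges $z$ and $\bar z$, and $|z|<1.5$.

More generally, if $Q$ is affine with $Q(0)=I$ and $\ell=\|Q'\|>0$, then $\alpha_2\ge\ell$ and $\delta_0\le2/(3\ell)$. For all such equations the limiting radius $\pi/\ell$ exceeds $\delta_0$ by a factor of at least $3\pi/2$. For a general $Q$ the constant $\ell$ may be much larger than $\alpha_2$, and the comparison then depends on the equation.
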